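\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hr}{H\"usler--Reiss}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\prior}{\mathfrak{p}}
\newcommand{\obj}{\mathfrak{o}}
\newcommand{\weight}{\mathfrak{w}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\Sc}{S^{\complement}}
\newcommand{\Tc}{T^{\complement}}

\title{Score Matching for Extremes: A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching makes \hr\ models estimable in high dimensions, and the main
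guarantee for this approach is an oracle inequality of Lederer and Oesting.
This paper derives their bound from a single inequality, without auxiliary
lemmas and with numerical constant~$9/4$. The proof applies if their
restricted-eigenvalue assumption holds for all parameters with a common constant
or, more generally, in its usual full-norm form. If the assumption is imposed
only at the target parameter, which is how the original proof uses it, the
theorem is false. We show that the bound then loses a factor of the order of the
sparsity, and no more, in the case of $\ell_1$-regularization.
\end{abstract}

\section{Introduction}

\hr\ models \citep{HR89} describe the joint extremes of $d$~variables through a
precision matrix, whose zeros encode a graph \citep{EH20,HES25}. Their
normalization constants are expensive to evaluate. \citet{LO23} avoid these
constants by score matching \citep{H05}, and they add a prior function to exploit
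sparsity. Their main result, Theorem~3 of that paper, is the deterministic bound
\begin{equation}\label{eq:goal}
  \norm{\widehat\mu-\mu}_2^2+\norm{\widehat\Theta-\Theta}_{\mathrm F}^2
  ~\le~c\,B\,,\qquad B~:=~\frac{c_{\prior}^2\,s\,r^2}{c_x^2\,n}\,.
\end{equation}
Here, $c$ is a numerical constant, $s$ the number of non-zero entries of the
target~$(\mu,\Theta)$, $r$ the tuning parameter, $n$ the sample size,
$c_{\prior}$ a constant of the prior, and $c_x$ a restricted eigenvalue.

The original proof, which is the only one that we know of, has two drawbacks.
(i)~It passes through three lemmas (curvature, cone, and a preliminary oracle
inequality), compares the estimator with the target twice, and then splits
products into squares and absorbs them. (ii)~Its last step has a gap. The argument
bounds the Euclidean error on the support of the target and then appeals to the
cone to bound the Euclidean error elsewhere. But the cone compares values of the
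prior, not Euclidean norms.

This paper addresses both points. We first compare the estimator with the target
once. The sign of the resulting inequality is the cone condition, and its size
gives~\eqref{eq:goal}. We then show that the gap cannot be closed if the
restricted eigenvalue refers only to the support of the target: there are \hr\
parameters and data for which the squared error is of order~$sB$. Thus, we do not
prove the theorem under this weakest reading of its assumptions, because it is
false there. We prove the correct substitute instead.

\paragraph*{Outline}
Section~\ref{sec:method} recalls the model and the estimator.
Section~\ref{sec:theory} states the bounds and the counterexample, and
Section~\ref{sec:discussion} concludes. The proofs are in the supplementary
material; the short proof of~\eqref{eq:goal} is Section~\ref{proof:main}, which
uses nothing else from the supplement.

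\paragraph*{Further related literature}
The mechanism of our upper bounds is the classical basic inequality for the lasso;
see \citet{BRT09}, \citet[Lemma~2.1]{GB09}, and, for decomposable priors,
\citet{NRWY12}. We do not claim to improve on that mechanism. The simplification
consists in reducing the whole proof to one application of it. The first two of
these papers already strengthen the restricted-eigenvalue condition when they
bound the full Euclidean error. Sorting the entries for this purpose goes back to
\citet{CT07}, and the version that we use is in \citet{RZ13}. The quadratic form
of the score-matching loss is exploited for graphical models by \citet{LDS16}.

The closest precursor of our counterexample is \citet[Section~10]{G17}, where one
inactive variable of a noiseless lasso compensates for the shrinkage of many
active ones. \citet{FS11} show that eigenvalue conditions on the true support do
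not suffice for fast prediction rates, and \citet{YCP20} show that
$\ell_1$-regularization can create edges under Laplacian constraints. These
results do not cover the present estimator, whose linear and quadratic terms are
tied together by the data. We are not aware of an earlier counterexample
to~\eqref{eq:goal}.

\paragraph*{Notation}
We treat a pair $\delta=(a,A)\in\R^d\times\R^{d\times d}$ as a vector with
$d+d^2$ entries. Inner products and $\ell_q$-norms are entry-wise, so that
$\norm{\delta}_2^2=\norm{a}_2^2+\norm{A}_{\mathrm F}^2$. For a set~$T$ of indices,
$\delta_T$ agrees with~$\delta$ on~$T$ and is zero elsewhere. Coordinate vectors
are denoted by~$e_j$ and the vector of ones by~$\mathbf 1$. Logarithms and
exponentials of vectors act entry by entry.

\section{Method}\label{sec:method}

\subsection{The \hr\ Model}

Let $\mathcal W$ be the space of symmetric $d\times d$ matrices whose rows sum to
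zero. A \hr\ Pareto distribution has a density proportional to
\begin{equation*}
  \Bigl(\prod\nolimits_{j=1}^d\frac1{x_j}\Bigr)
  \exp\Bigl[\mu^\top\log[x]-\frac12\log[x]^\top\Theta\log[x]\Bigr]
\end{equation*}
on $\mathcal X:=\{x\in(0,\infty)^d:\norm{x}>1\}$ for a given norm. The
matrices~$\Theta$ that occur are exactly the positive semi-definite elements
of~$\mathcal W$ of rank $d-1$ \citep[Proposition~3.4]{HES25}, and each of them
determines its vector~$\mu$. We call such pairs $(\mu,\Theta)$ \emph{\hr\
parameters}. They are needed only in Remark~\ref{rem:lambda} and in the
counterexample; estimation takes place over the entire space
$\mathcal B:=\R^d\times\mathcal W$.

\subsection{Score-Matching Estimator}

Fix a differentiable weight function $\weight:\R\to\R$. With
$u:=\mu-\mathbf 1-\Theta\log[x]$, the loss of $\beta=(\mu,\Theta)$ at~$x$ derived
by \citet{LO23} is
\begin{equation}\label{eq:loss}
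  \obj[\beta,x]~:=~\sum_{j=1}^d\Bigl(\weight[x_j]^2u_j^2
  +\bigl(2\weight[x_j]^2+4x_j\weight'[x_j]\weight[x_j]\bigr)u_j
  -2\weight[x_j]^2\Theta_{jj}\Bigr)\,.
\end{equation}
For data $x_1,\dots,x_n\in\mathcal X$, we write
$L[\beta]:=\sum_{i=1}^n\obj[\beta,x_i]$.

\begin{definition}[Regularized estimator]\label{def:est}
For a prior $\prior:\R^d\times\R^{d\times d}\to[0,\infty]$ and $r\ge0$, set
$\lambda:=\sqrt n\,r$ and let
\begin{equation*}
  \widehat\beta=(\widehat\mu,\widehat\Theta)~\in~
  \argmin_{\beta'\in\mathcal B}\bigl\{L[\beta']+\lambda\,\prior[\beta']\bigr\}\,.
\end{equation*}
\end{definition}
\noindent
\citet{LO23} identify~$\Theta$ with its strict upper triangle~$\Lambda$: they
write the penalty in terms of~$\Lambda$ and the theory in terms of~$\Theta$. We
use~$\Theta$ for both and return to~$\Lambda$ in Remark~\ref{rem:lambda}.

\section{Statistical Theory}\label{sec:theory}

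Fix a target $\beta=(\mu,\Theta)\in\mathcal B$. Let $S$ be the set of indices of
its non-zero entries, $s:=|S|$, and $\Delta:=\widehat\beta-\beta$. Expanding the
squares in~\eqref{eq:loss} gives, for every $\delta=(a,A)$,
\begin{equation}\label{eq:expand}
  L[\beta+\delta]-L[\beta]~=~\inprod{g}{\delta}+Q[\delta]\,,\qquad
  Q[\delta]~:=~\sum_{i=1}^n\sum_{j=1}^d
  \weight[x_{ij}]^2\bigl(a-A\log[x_i]\bigr)_j^2\,,
\end{equation}
where $g:=\nabla L[\beta]$ is the gradient in $\R^d\times\R^{d\times d}$.

\paragraph*{Upper bounds}
There are three assumptions. The first one is Assumption~2 of \citet{LO23}.

\begin{assumption}[Prior function]\label{ass:prior}
The prior vanishes exactly at zero, and $\prior[b\delta]=b\,\prior[\delta]$ for
$b\ge0$. Moreover, there is a $c_{\prior}\in(0,\infty)$ such that
\begin{equation*}
  \prior[\delta]=\prior[\delta_T]+\prior[\delta_{\Tc}]
  \quad\text{and}\quad
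  \prior[\delta_T]\le c_{\prior}\sqrt{|T_1|}\,\norm{a_{T_1}}_2
  +c_{\prior}\sqrt{|T_2|}\,\norm{A_{T_2}}_{\mathrm F}
\end{equation*}
for all $\delta=(a,A)$ and all index sets~$T$ with vector part~$T_1$ and matrix
part~$T_2$.
\end{assumption}

The second assumption involves the cones
$\cone[T]:=\{\delta\in\R^d\times\R^{d\times d}:
\prior[\delta_{\Tc}]\le3\,\prior[-\delta_T]\}$. We distinguish three versions.

\begin{assumption}[Restricted eigenvalue]\label{ass:re}
For a constant $c_x\in(0,\infty)$, one of the following holds:
\begin{align*}
  Q[\delta]&\ge c_xn\norm{\delta}_2^2
  &&\text{for all }\delta\in\cone[S]\,;\tag{full}\\
  Q[\delta]&\ge c_xn\norm{\delta_T}_2^2
  &&\text{for all }T\text{ with }|T|=s\text{ and all }\delta\in\cone[T]\,;
  \tag{uniform}\\
  Q[\delta]&\ge c_xn\norm{\delta_S}_2^2
  &&\text{for all }\delta\in\cone[S]\,.\tag{target}
\end{align*}
\end{assumption}
\noindent
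The full version is restricted strong convexity as in \citet{NRWY12}, and the
uniform version is the condition of \citet{BRT09}. Assumption~3 of \citet{LO23}
states the last inequality for ``any fixed'' element of
$\R^d\times\R^{d\times d}$. If this means all elements with one constant~$c_x$, it
implies all three versions (for the full one, take an element without zero
entries). If it means only~$\beta$, it is the target version.

\begin{assumption}[Tuning parameter]\label{ass:tp}
It holds that $r\ge2r^*$, where
$r^*:=\sup\{|\inprod{g}{\delta}|:\prior[\delta]\le1\}$.
\end{assumption}
\noindent
The original proofs tacitly use $\prior[-\delta]=\prior[\delta]$. For such priors,
$\cone[S]$ and~$r^*$ are exactly the cone and the effective noise of \citet{LO23}.
The minus sign in the cone and the absolute value in~$r^*$ let us include
asymmetric priors as well.

We can now state the guarantees, with~$B$ as in~\eqref{eq:goal}.

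\begin{theorem}[High-dimensional bounds]\label{thm:main}
Let Assumptions~\ref{ass:prior} and~\ref{ass:tp} hold.
\begin{enumerate}
\item[(i)] Under the full version of Assumption~\ref{ass:re},
\begin{equation*}
  \norm{\widehat\mu-\mu}_2^2+\norm{\widehat\Theta-\Theta}_{\mathrm F}^2
  ~=~\norm{\Delta}_2^2~\le~\frac94\,B\,.
\end{equation*}
\item[(ii)] Under the uniform version and for $\prior=\norm{\cdot}_1$, it holds
that $\norm{\Delta}_2^2\le9B$.
\item[(iii)] Under the target version, with $\omega>0$ the smallest value
of~$\prior$ on the signed coordinate vectors,
\begin{equation*}
  \norm{\Delta_S}_2^2~\le~\frac94\,B\qquad\text{and}\qquad
  \norm{\Delta}_2^2~\le~\frac94\Bigl(1+\frac{9c_{\prior}^2s}{\omega^2}\Bigr)B\,.
\end{equation*}
\end{enumerate}
\end{theorem}
\noindent
Parts~(i) and~(ii) are~\eqref{eq:goal} with explicit constants. All three parts
come from the inequality
\begin{equation}\label{eq:basic}
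  0~\le~Q[\Delta]~\le~\frac{\lambda}{2}
  \bigl(3\,\prior[-\Delta_S]-\prior[\Delta_{\Sc}]\bigr)\,.
\end{equation}
The proof uses Assumption~\ref{ass:tp} only through $\lambda\ge2r^*$, and it
allows~$\mathcal B$ to be replaced by any subset that contains the target.

\begin{remark}[Penalizing $\Lambda$]\label{rem:lambda}
Suppose that the prior in Definition~\ref{def:est} is applied to $(\mu,\Lambda)$.
(a)~If the support, the cone, and~$r^*$ are also formed in these coordinates,
Part~(i) remains true, with the Euclidean norms in Assumption~\ref{ass:re} and in
the conclusion still taken in $(\mu,\Theta)$.
(b)~If $\prior=\norm{\cdot}_1$, $n\ge16$, and $\beta$ is a \hr\ parameter with
$d\ge2$, the entire theorem remains true without any change in the assumptions.
\end{remark}

\paragraph*{Lower bound}
For the $\ell_1$-prior, $c_{\prior}=\omega=1$, and the second bound in Part~(iii)
is of order~$sB$. This order is attained.

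\begin{theorem}[Counterexample]\label{thm:counter}
Let $\weight=\log$ and $\prior=\norm{\cdot}_1$, and define~$\mathcal X$ through the
sup-norm. For every integer $m\ge4$, there are a \hr\ parameter~$\beta$ in
dimension $d=m+2$ with $7m\le s\le9m$, numbers $n,r,c_x>0$, and a non-empty open
set of samples in~$\mathcal X^n$ with the following properties.
Assumptions~\ref{ass:prior} and~\ref{ass:tp} and the target version of
Assumption~\ref{ass:re} hold, the estimator exists, and every minimizer satisfies
\begin{equation*}
  \norm{\widehat\Theta-\Theta}_{\mathrm F}^2~\ge~10^{-4}\,s\,B\,.
\end{equation*}
The same is true if the prior is applied to $(\mu,\Lambda)$.
\end{theorem}
\noindent
Since $m$ is arbitrary, no numerical constant~$c$ makes~\eqref{eq:goal} true under
the target version. The logarithmic weight and the sup-norm are the choices in the
experiments of \citet{LO23}. Moreover, the density is positive on~$\mathcal X$, so
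the failure has positive probability for independent draws from the model with
parameter~$\beta$. The reason for the failure is the constraint on the row sums:
the prior shrinks many entries of one row a little, and a single entry outside the
support compensates for all of them.

\section{Discussion}\label{sec:discussion}

The oracle inequality for regularized score matching needs only the
expansion~\eqref{eq:expand} and one comparison of objective values. What requires
care is the restricted eigenvalue: it has to control the error outside the support
as well, either directly or through uniformity over supports.

Our counterexample refutes a deterministic statement, and its samples are far
from typical. It does not exclude that~\eqref{eq:goal} holds with high probability
under the model. By Theorem~\ref{thm:main}, such a result would follow from
probabilistic bounds on~$r^*$ and on the full restricted eigenvalue, which we have
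not studied.

\appendix
\bigskip
\begin{center}\Large Supplementary Material\end{center}

\noindent
Appendix~\ref{app:technical} states a lemma that is used only for the
counterexample. Appendix~\ref{app:proofs} contains the proofs.

\section{Further Technical Results}\label{app:technical}

Let $\weight=\log$. A \emph{design} is a finitely supported function
$\pi:[0,\infty)^d\setminus\{0\}\to[0,\infty)$. We read it as a sample that contains
the point $x=\exp[y]$ with the possibly fractional multiplicity~$\pi[y]$; note
that $\norm{x}_\infty>1$. The corresponding terms in~\eqref{eq:expand} are denoted
by~$g_\pi$ and~$Q_\pi$. Both are linear in~$\pi$. Let $D$ consist of the indices
of the vector part and of the diagonal, and let
$E:=\{(j,k):j\ne k,\ \Theta_{jk}\ne0\}$. Thus, $S\subset D\cup E$.

\begin{lemma}[Noiseless designs]\label{lem:design}
Let $\beta$ be a \hr\ parameter with $d\ge3$. There are designs~$\pi$ and~$\rho$
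with $g_\pi=g_\rho=0$ such that, for all $\delta=(a,A)$,
\begin{equation*}
  Q_\rho[\delta]=Q_\rho[\delta_D]\ge\norm{\delta_D}_2^2
  \qquad\text{and}\qquad
  Q_\pi[\delta]=\sum_{(j,k)\in E}\bigl(A_{jk}+\ell_{jk}[\delta_D]\bigr)^2
  +R[\delta_D]\,,
\end{equation*}
where the $\ell_{jk}$ are linear forms and $R$ is a positive semi-definite
quadratic form.
\end{lemma}
\noindent
A large multiple of~$\rho$ pins down~$\mu$ and the diagonal of~$\Theta$. The
design~$\pi$ then leaves a plain sum of squares over the edges.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
By Assumption~\ref{ass:prior},
$\prior[\delta]=\sum_j\max\{\delta_j\prior[e_j],-\delta_j\prior[-e_j]\}$ with the
sum over all $d+d^2$ indices, so that $\prior$ is subadditive. By
Assumption~\ref{ass:tp}, $|\inprod{g}{\delta}|\le\lambda\,\prior[\delta]/2$ for
all~$\delta$. Comparing the objective values of~$\widehat\beta$
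and~$\beta=\beta_S$ through~\eqref{eq:expand}, we get
\begin{align*}
  Q[\Delta]~&\le~-\inprod{g}{\Delta}
  +\lambda\bigl(\prior[\beta]-\prior[\beta+\Delta_S]-\prior[\Delta_{\Sc}]\bigr)\\
  &\le~\frac\lambda2\bigl(\prior[-\Delta_S]+\prior[\Delta_{\Sc}]\bigr)
  +\lambda\bigl(\prior[-\Delta_S]-\prior[\Delta_{\Sc}]\bigr)\,.
\end{align*}
Since $Q\ge0$, this is~\eqref{eq:basic}. Hence, $\Delta\in\cone[S]$ and, by
Assumption~\ref{ass:prior} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:size}
  Q[\Delta]~\le~\frac32\,\sqrt n\,r\,c_{\prior}\sqrt s\,\norm{\Delta_S}_2\,.
\end{equation}

\emph{Part~(i):} The left-hand side of~\eqref{eq:size} is at least
$c_xn\norm{\Delta}_2^2$, and $\norm{\Delta_S}_2\le\norm{\Delta}_2$. Divide by
$c_xn\norm{\Delta}_2$, unless it is zero, and square.

\emph{Part~(iii):} The same division with $\norm{\Delta_S}_2$ gives the first
bound. The second one follows from
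$\omega\norm{\Delta_{\Sc}}_2\le\prior[\Delta_{\Sc}]
\le3c_{\prior}\sqrt s\,\norm{\Delta_S}_2$.

\emph{Part~(ii):} If $s=0$, then~\eqref{eq:basic} forces $\Delta=0$. Otherwise, let
$T$ index $s$ entries of~$\Delta$ that are largest in absolute value. Replacing~$S$
by~$T$ can only increase the right-hand side of~\eqref{eq:basic}. As above, we
obtain $\Delta\in\cone[T]$ and $\norm{\Delta_T}_2^2\le9B/4$. Finally,
\begin{equation*}
  \norm{\Delta_{\Tc}}_2^2~\le~\norm{\Delta_{\Tc}}_\infty\norm{\Delta_{\Tc}}_1
  ~\le~\frac{\norm{\Delta_T}_1}{s}\cdot3\norm{\Delta_T}_1
  ~\le~3\norm{\Delta_T}_2^2\,.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Remark~\ref{rem:lambda}}

\begin{proof}
(a)~The map $\Lambda\mapsto\Theta$ is linear, so that~\eqref{eq:expand},
\eqref{eq:basic}, and~\eqref{eq:size} hold in the coordinates $(\mu,\Lambda)$.
These coordinates are a subset of those of $(\mu,\Theta)$. Passing back can
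therefore only increase the sparsity and the norm in~\eqref{eq:size}, and we
conclude as in Part~(i).

(b)~The diagonal of~$\Theta$ is positive and thus belongs to~$S$. By symmetry, the
vector part and the upper triangle carry at least half of
$\norm{\Delta_{\Sc}}_1$. Since $r^*\le\lambda/(2\sqrt n)\le\lambda/8$, the
comparison of objective values gives
\begin{equation*}
  0~\le~Q[\Delta]~\le~\frac\lambda8\norm{\Delta}_1
  +\lambda\Bigl(\norm{\Delta_S}_1-\frac12\norm{\Delta_{\Sc}}_1\Bigr)
  ~=~\frac{3\lambda}{8}\bigl(3\norm{\Delta_S}_1-\norm{\Delta_{\Sc}}_1\bigr)\,.
\end{equation*}
This implies~\eqref{eq:basic} and hence the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}

\begin{proof}
Set $y:=\log[x]$ and $\phi_j:=2+y_j(\mu-\Theta y)_j$. For $\weight=\log$, the
loss~\eqref{eq:loss} equals $\sum_j(\phi_j^2-2y_j^2\Theta_{jj})$ up to terms that
are free of the parameters. Therefore,
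\begin{equation}\label{eq:gradient}
  \frac{\partial\obj}{\partial\mu_j}=2y_j\phi_j\,,\qquad
  \frac{\partial\obj}{\partial\Theta_{jj}}=-2y_j^2(\phi_j+1)\,,\qquad
  \frac{\partial\obj}{\partial\Theta_{jk}}=-2y_jy_k\phi_j\quad(k\ne j)\,.
\end{equation}
The matrix~$\Theta$ is positive semi-definite with kernel spanned by~$\mathbf 1$.
As $d\ge3$, its principal submatrices of sizes one and two are positive definite.

\emph{Step 1:} We first show that points on the axes can cancel every gradient
that is supported on~$D$.

The point $y=te_j$, $t>0$, contributes $t^2(a_j-tA_{jj})^2$ to~$Q$. Its gradient
vanishes outside the coordinates $(\mu_j,\Theta_{jj})$, where it equals
\begin{equation*}
  2t\,\bigl(\phi_j,\,-t(\phi_j+1)\bigr)\qquad\text{with}\qquad
  \phi_j=2+\mu_jt-\Theta_{jj}t^2\,.
\end{equation*}
The direction of this vector tends to $(1,0)$ as $t\to0$ and to $(0,1)$ as
$t\to\infty$. It equals $(0,-1)$ when $\phi_j=0$ and $(-1,0)$ when $\phi_j=-1$, and
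both of these values are attained. The convex cone generated by these vectors is
thus dense in~$\R^2$, and a dense convex subset of~$\R^2$ is the whole plane.
Applying this to each~$j$ proves the claim.

\emph{Step 2:} We then construct~$\rho$.

Unit masses at $e_j$ and~$2e_j$ for all~$j$ yield a positive definite form
in~$\delta_D$. We cancel their gradient by Step~1, which adds a positive
semi-definite form in~$\delta_D$, and multiply all masses by a large constant.

\emph{Step 3:} We finally construct~$\pi$.

For each $(j,k)\in E$ with $j<k$, maximize
\begin{equation*}
  \mu^\top y-\frac12y^\top\Theta y+2\log[y_j]+2\log[y_k]
\end{equation*}
over $y=y_je_j+y_ke_k$ with $y_j,y_k>0$. This function tends to~$-\infty$ at the
boundary of the quadrant and at infinity, so a maximizer exists. Its stationarity
equations are $\phi_j=\phi_k=0$. By~\eqref{eq:gradient}, the gradient of the loss
for this point is supported on~$D$. With mass $(y_jy_k)^{-2}$, the point
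contributes
\begin{equation*}
  \Bigl(A_{jk}+\frac{y_jA_{jj}-a_j}{y_k}\Bigr)^2
  +\Bigl(A_{kj}+\frac{y_kA_{kk}-a_k}{y_j}\Bigr)^2
\end{equation*}
to~$Q$. We collect these points and cancel their total gradient by Step~1. The
additional points contribute the form~$R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
We treat both penalties at once. If the prior is applied to $(\mu,\Theta)$, set
$\kappa:=1$ and $P[\beta']:=\norm{\beta'}_1$. If it is applied to $(\mu,\Lambda)$,
set $\kappa:=2$ and $P[\beta']:=2\norm{\mu'}_1+2\norm{\Lambda'}_1$. In either case,
$P$ is a norm on~$\mathcal B$, and the penalty is $\lambda P/\kappa$.

\emph{Step 1:} We first choose the parameter.

Call the indices~$1$ and~$2$ hubs, and arrange the other $m$ indices in a ring.
For $j\ne k$, set
\begin{equation*}
  \Theta_{jk}~:=~
  \begin{cases}
    -3&\text{if exactly one of $j,k$ is a hub}\,;\\
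    1&\text{if $j,k$ are neighbors in the ring}\,;\\
    0&\text{otherwise}\,,
  \end{cases}
\end{equation*}
and choose the diagonal such that $\Theta\in\mathcal W$. In particular,
$\Theta_{12}=0$. For $y\in\R^d$ and a hub~$h$, let
$H_h:=\sum_{k\ge3}(y_k-y_h)^2$, and let $G$ be the sum of $(y_k-y_l)^2$ over the
$m$~edges of the ring. The inequality
$(y_k-y_l)^2\le2(y_k-y_h)^2+2(y_l-y_h)^2$ gives $G\le4H_h$ for both hubs. Hence,
\begin{equation*}
  y^\top\Theta y~=~3(H_1+H_2)-G~\ge~H_1+H_2\,,
\end{equation*}
which is positive unless $y$ is constant. Thus, $\Theta$ is positive semi-definite
of rank $d-1$ and belongs to a \hr\ parameter $\beta=(\mu,\Theta)$. Since $|E|=6m$
and the diagonal is positive, $7m+2\le s\le8m+4\le9m$.

\emph{Step 2:} We then choose the data and verify the assumptions.

Take $\pi$ and~$\rho$ from Lemma~\ref{lem:design}. For an integer~$N$, let the
sample contain $\lceil N\pi[y]+N^{3/2}\rho[y]\rceil$ copies of each point
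$\exp[y]$. We keep~$m$ fixed and let $N\to\infty$, so that $n$ is of
order~$N^{3/2}$. The rounding adds a design~$\varepsilon$ with masses in $[0,1)$ on
a fixed finite set. Consequently,
\begin{equation*}
  g=g_\varepsilon\qquad\text{and}\qquad Q=NQ_\pi+N^{3/2}Q_\rho+Q_\varepsilon\,,
\end{equation*}
where $g_\varepsilon$ and the coefficients of~$Q_\varepsilon$ are bounded in~$N$.
Set
\begin{equation*}
  r:=\frac{\kappa N}{\sqrt n}\quad\text{and}\quad c_x:=\frac{N}{2n}\,,
  \qquad\text{so that}\qquad\lambda=\kappa N\quad\text{and}\quad
  B=4\kappa^2s\le16s\,.
\end{equation*}
Then $r\to\infty$, while $r^*=\norm{g}_\infty$ is bounded. Thus, $r>2r^*$ for
large~$N$. Moreover, the inequality $(v+v')^2\ge\frac23v^2-2(v')^2$ shows, for a
constant~$C$ free of~$N$, all large~$N$, and all~$\delta$, that
\begin{equation}\label{eq:recheck}
  \frac{Q[\delta]}{N}~\ge~\frac23\norm{\delta_E}_2^2
  +(\sqrt N-C)\norm{\delta_D}_2^2~\ge~\frac23\norm{\delta_S}_2^2\,.
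\end{equation}
As $c_xn=N/2$, the target version of Assumption~\ref{ass:re} holds.

\emph{Step 3:} We next reduce the estimator to a limit problem.

The errors~$\Delta$ are the minimizers over~$\mathcal B$ of
\begin{equation*}
  F_N[\delta]~:=~Q_\pi[\delta]+\sqrt N\,Q_\rho[\delta]+P[\beta+\delta]-P[\beta]
  +\frac{\inprod{g}{\delta}+Q_\varepsilon[\delta]}{N}\,.
\end{equation*}
For large~$N$, we have $|\inprod{g}{\delta}|\le NP[\delta]/4$ on~$\mathcal B$ and,
therefore,
\begin{equation*}
  F_N[\delta]~\ge~\sqrt N\norm{\delta_D}_2^2+\frac34P[\delta]-2P[\beta]\,.
\end{equation*}
Since $F_N[0]=0$, minimizers exist, are bounded in~$N$, and satisfy
$\Delta_D\to0$. Now use $F_N[\Delta]\le F_N[\delta]$ for a fixed
$\delta\in\mathcal B$ with $\delta_D=0$, together with
$Q_\rho[\Delta]\ge0=Q_\rho[\delta]$. It follows that every accumulation point of
minimizers has the form $(0,A)$, where $A$ minimizes
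\begin{equation*}
  \Phi[A]~:=~\sum_{(j,k)\in E}A_{jk}^2
  +\sum_{j\ne k}\bigl(|\Theta_{jk}+A_{jk}|-|\Theta_{jk}|\bigr)
\end{equation*}
among the matrices in~$\mathcal W$ with zero diagonal.

\emph{Step 4:} We now solve the limit problem with a dual certificate.

Let $\sigma_{jk}\in\{-1,0,1\}$ be the sign of~$\Theta_{jk}$. Set $\nu_j:=-1/2$ on
the hubs, $\nu_j:=1/6$ on the ring, and
$z_{jk}:=\nu_j+\nu_k+\frac23\sigma_{jk}$ for $j\ne k$. Then $z_{jk}=\sigma_{jk}$
on~$E$, $z_{12}=z_{21}=-1$, and $z_{jk}=1/3$ for the remaining pairs. In every
case, $|\Theta_{jk}+A_{jk}|-|\Theta_{jk}|\ge z_{jk}A_{jk}$. The constraints on~$A$
give $\sum_{j\ne k}(\nu_j+\nu_k)A_{jk}=0$, so that
\begin{equation*}
  \Phi[A]~\ge~\sum_{(j,k)\in E}\Bigl(A_{jk}^2+\frac23\sigma_{jk}A_{jk}\Bigr)
  ~=~\sum_{(j,k)\in E}\Bigl(A_{jk}+\frac{\sigma_{jk}}3\Bigr)^2-\frac{2m}3\,.
\end{equation*}
The matrix with entries $-\sigma_{jk}/3$ on~$E$, $-m/3$ at $(1,2)$ and $(2,1)$, and
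zero elsewhere satisfies the constraints, and its value is
$2m/3-2m+2m/3=-2m/3$. Hence, every minimizer equals $-\sigma_{jk}/3$ on~$E$, and
the sum of its first row forces $A_{12}=-m/3$.

By Step~3, $\widehat\Theta_{12}\to-m/3$ for every choice of minimizers. For all
large~$N$, every minimizer therefore satisfies
\begin{equation}\label{eq:final}
  \norm{\widehat\Theta-\Theta}_{\mathrm F}^2~\ge~2\widehat\Theta_{12}^2
  ~>~\frac{m^2}{5}~\ge~\frac{s^2}{405}~\ge~\frac{sB}{6480}\,.
\end{equation}

\emph{Step 5:} We finally pass to an open set of samples.

Fix such an~$N$ together with $n$, $r$, and~$c_x$. Both~$g$ and~$Q$ are continuous
in the sample, so $r>2r^*$ holds in a neighborhood. On the compact set
$\{\delta\in\cone[S]:\norm{\delta}_2=1\}$, we have $\delta_S\ne0$ and hence
$Q[\delta]>c_xn\norm{\delta_S}_2^2$ by~\eqref{eq:recheck}; this also persists in a
neighborhood. Nearby samples still satisfy
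$|\inprod{g}{\delta}|\le NP[\delta]/2$ on~$\mathcal B$, so their minimizers exist
and obey $P[\Delta]\le4P[\beta]$. As the samples approach the fixed one, every
accumulation point of their minimizers is a minimizer for the fixed sample. The
strict inequality in~\eqref{eq:final} thus holds in a neighborhood as well.
\end{proof}

\end{document}
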